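# On convex combinations of demimetric mappings in CAT(0) spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a Hilbert space, a convex combination of $k$-demimetric mappings with a common fixed point is again $k$-demimetric. We show that this fails in CAT(0) spaces, and we compute, for every choice of weights and brackets, the best constant valid in all such spaces. For $k$-demimetric mappings with a common fixed point, the midpoint of two mappings is always demimetric if and only if $k<1/2$, and nested combinations of arbitrary length are always demimetric if and only if $k\le 1/9$. For $k>1/9$, a nested mean can have a fixed point that is fixed by none of the mappings. We deduce strong convergence of a proximal point algorithm for Δ-demiclosed demimetric mappings, and show that for $k>1/2$ a change of brackets can make it diverge. Among Hadamard manifolds of dimension at least three, the Hilbert space closure property holds exactly in those of constant curvature. A numerical example is included.

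**Keywords:** demimetric mappings, convex combinations, CAT(0) spaces, proximal point algorithm

**MSC:** 47H09, 47H10, 47J25, 53C23

## 1 Introduction

Let $(X,d)$ be a metric space and let $T:X\to X$ have a nonempty set $F(T)$ of fixed points. Consider the inequality
$$d^2(Tx,y)\le d^2(x,y)+k\,d^2(x,Tx)\quad\text{for all }x\in X,\ y\in F(T).\tag{1.1}$$
One calls $T$

(i) *quasi-nonexpansive*, if (1.1) holds with $k=0$,

(ii) *$k$-demicontractive*, if (1.1) holds and $k\in[0,1)$,

(iii) *$k$-demimetric*, if (1.1) holds and $k\in(-\infty,1)$.

A mapping is *demimetric* if it is $k$-demimetric for some $k<1$.

The last class is due to Takahashi [1]. Aremu, Izuchukwu, Ugwunnadi and Mewomo [2] carried it over to CAT(0) spaces by requiring
$$\langle\overrightarrow{xy},\overrightarrow{xTx}\rangle\ge\frac{1-k}{2}d^2(x,Tx),$$
where $2\langle\overrightarrow{xy},\overrightarrow{xz}\rangle=d^2(x,y)+d^2(x,z)-d^2(y,z)$ is the quasilinearization of Berg and Nikolaev [3]. This is the same condition as (1.1). Their proximal point algorithm for a family $T_1,\dots,T_N$ first replaces each $T_i$ by a quasi-nonexpansive relaxation $\lambda I\oplus(1-\lambda)T_i$, and then takes a convex combination.

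In a Hilbert space one can just as well combine first and relax afterwards. The relevant result, in the form given by Cegielski [4, Corollary 3.4], is the following.

**Theorem 1.1.** *Let $T_i$, $i=1,\dots,N$, be $k_i$-demimetric self-mappings of a Hilbert space with a common fixed point, and let $\gamma_i>0$ with $\sum\gamma_i=1$. Then $T=\sum\gamma_iT_i$ is $\kappa$-demimetric and $F(T)=\bigcap F(T_i)$, where*
$$\frac1{1-\kappa}=\sum_{i=1}^N\frac{\gamma_i}{1-k_i}.\tag{1.2}$$

For negative constants, Bërdëllima [5, Theorem 2] showed that barycenters of such mappings in CAT(0) spaces are $(\max k_i)$-demimetric. This calculus was developed further in [6, 7]. For positive constants one is tempted to use
$$d^2\Big(\bigoplus_i\gamma_iz_i,\,y\Big)\le\sum_i\gamma_id^2(z_i,y)-\sum_{i<j}\gamma_i\gamma_jd^2(z_i,z_j),$$
and an inequality of this kind is quoted in [2, Lemma 2.7] from [8]. It is false already for $N=3$. If the $z_i$ are the ends of a tripod with unit legs, $y$ is its center and $\gamma_i=1/3$, then the right-hand side is $-1/3$.

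The order of the two operations in [2] thus raises a question which, as far as we know, has not been studied: *when is a convex combination of demimetric mappings in a CAT(0) space demimetric, and with what constant?*

We answer it for all finite families with a common fixed point. Write $k^+=\max\{k,0\}$. For $(1-t)T_1\oplus tT_2$, the best constant in (1.1) over all CAT(0) spaces is
$$1-\frac{(1-k_1)(1-k_2)-4t(1-t)\,k_1^+k_2^+}{t(1-k_1)+(1-t)(1-k_2)}.\tag{1.3}$$
This differs from (1.2) only by the term containing $k_1^+k_2^+$. Our main result, Theorem 3.7, shows that iterating (1.3) along any system of brackets still gives the best constant, even for Lipschitz mappings of compact two-dimensional spaces. The thresholds $1/2$ and $1/9$ follow, as does a threshold of order $1/\log N$ for arbitrary brackets on $N$ mappings. We then apply the formula to an algorithm of the type studied in [2], and finally we treat Hadamard manifolds.

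## 2 Preliminaries

Our general references are [9, 10]. In a CAT(0) space, $(1-t)z_1\oplus tz_2$ denotes the point of the geodesic $[z_1,z_2]$ at distance $t\,d(z_1,z_2)$ from $z_1$. The metric is jointly convex, and for every point $y$,
$$d^2((1-t)z_1\oplus tz_2,y)\le(1-t)d^2(z_1,y)+td^2(z_2,y)-t(1-t)d^2(z_1,z_2).\tag{2.1}$$
For $k\in\mathbb R$ we put
$$K_k(x,y)=\{z\in X: d^2(z,y)\le d^2(x,y)+k\,d^2(x,z)\},$$
and we write $K_k^\circ(x,y)$ for the set where the inequality is strict. Thus (1.1) says that $Tx\in K_k(x,y)$.

Suppose that $X$ is complete. A bounded sequence *Δ-converges* to $x$ if $x$ is the asymptotic center of each of its subsequences. A mapping $T$ is *Δ-demiclosed* if $Tx=x$ whenever $\{x_n\}$ Δ-converges to $x$ and $d(x_n,Tx_n)\to0$. The metric projection onto a nonempty closed convex set $C$ is denoted by $P_C$. For a proper convex lower semicontinuous function $h$ and $r>0$, the resolvent $J_{rh}x$ is the minimizer of $h+\frac1{2r}d^2(\cdot,x)$.

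We need the following known results.

**Lemma 2.1.** [10] *In a complete CAT(0) space, bounded sequences have Δ-convergent subsequences, and nonexpansive mappings are Δ-demiclosed. If $\{x_n\}$ Δ-converges to $w$, then $d(u,w)\le\liminf d(u,x_n)$ for every $u$.*

**Lemma 2.2.** [10], [2, (3.18), (3.21)] *The resolvent $J_{rh}$ is nonexpansive and $F(J_{rh})=\operatorname{argmin}h$. For $p\in\operatorname{argmin}h$ and $r'\ge r$,*
$$d^2(J_{rh}x,p)\le d^2(x,p)-d^2(x,J_{rh}x),\qquad d(x,J_{rh}x)\le2d(x,J_{r'h}x).$$

**Lemma 2.3.** [11] *Let $X$ be a complete CAT(0) space, $\gamma_i>0$ and $\sum\gamma_i=1$. Then $f=\sum\gamma_id^2(\cdot,z_i)$ has a unique minimizer $b$, called the barycenter, and $f(b)+d^2(b,y)\le f(y)$ for all $y$.*

**Lemma 2.4.** [9, I.5, II.3.14] *Let $Y$ be a CAT(1) space. The Euclidean cone over $Y$, with the metric*
$$d^2((r,p),(r',p'))=(r-r')^2+4rr'\sin^2\big(\tfrac12\min\{\pi,d_Y(p,p')\}\big),\tag{2.2}$$
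*is a CAT(0) space. The cone over a geodesic of length less than $\pi$ is a convex flat sector.*

**Lemma 2.5.** [9, II.4.16] *A compact length space of curvature at most $1$ with no closed geodesic shorter than $2\pi$ is CAT(1).*

**Lemma 2.6.** [12] *Let $s_n\ge0$, $t_n\in(0,1)$, $\sum t_n=\infty$ and $s_{n+1}\le(1-t_n)s_n+t_nb_n$. Suppose that $\limsup b_{n_j}\le0$ for every subsequence with $\liminf(s_{n_j+1}-s_{n_j})\ge0$. Then $s_n\to0$.*

**Lemma 2.7.** (Cartan's axiom of planes [13]) *If every tangent hyperplane of a connected Riemannian manifold of dimension at least three is tangent to a totally geodesic hypersurface, then the sectional curvature is constant.*

## 3 Main results

We begin with the configuration responsible for the extra term in (1.3).

**Example 3.1.** Let $X$ consist of three Euclidean half-planes glued along their boundary line. It is the product of a tree and a line, so it is CAT(0). Write $(a,g)_i$ for the point of the $i$-th half-plane at distance $a$ from the line and at height $g$. For $0<k<1$ put $b=k/(1-k)$ and
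$$y=(0,0),\quad x=(1,g)_3,\quad z_1=(b,h)_1,\quad z_2=(b,h)_2,\qquad h=\sqrt{g^2+1+b}.$$
Then $d^2(z_i,y)-d^2(x,y)=b^2+b=k(1+b)^2<k\,d^2(x,z_i)$, so $z_i\in K^\circ_k(x,y)$. But the midpoint $m=(0,h)$ of $z_1$ and $z_2$ satisfies
$$\frac{d^2(m,y)-d^2(x,y)}{d^2(x,m)}=\frac b{1+(h-g)^2}\to\frac k{1-k}\quad\text{as }g\to\infty.$$

Since $\oplus$ is not associative, a longer combination must be specified together with its brackets.

**Definition 3.2.** A *scheme* is either a single variable or an expression $W=(1-t)W'\oplus tW''$, where $0<t<1$ and $W',W''$ are schemes in disjoint sets of variables. The *weight* $\gamma_i$ of the $i$-th variable is its coefficient when $\oplus$ is read as $+$. A scheme is *nested* if it is built by the rule
$$W_1=z_1,\qquad W_n=(1-\theta_n)W_{n-1}\oplus\theta_nz_n.$$
The choice $\theta_n=1/n$ gives Sturm's *inductive mean* $A_N$ [11], which has equal weights. We write $W(T_1,\dots,T_N)$ for the mapping $x\mapsto W(T_1x,\dots,T_Nx)$.

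For $0<t<1$ and $k_1,k_2\in(-\infty,\infty]$, put $\delta=1-tk_1-(1-t)k_2$. Define $\Phi_t(k_1,k_2)=\infty$ if $\delta\le0$, and otherwise
$$\Phi_t(k_1,k_2)=(1-t)k_1+tk_2+t(1-t)\frac{c^2}{\delta},\qquad c=\max\{k_1+k_2,\,|k_1-k_2|\}.$$
Since $c^2=(k_1-k_2)^2+4k_1^+k_2^+$, this is the number (1.3). The *constant* $\kappa_W(k_1,\dots,k_N)$ of a scheme is defined recursively. It equals $k_i$ if $W$ is the $i$-th variable, and otherwise
$$\kappa_W=\Phi_t(\kappa_{W'},\kappa_{W''}).$$
We write $\kappa_W(k)$ when all $k_i$ equal $k$.

Let $\Sigma\subset\mathbb R^2$ be the triangle with vertices $(1,1)$, $(1,-1)$, $(-1,1)$. For real $k_1,k_2$, for $a,L\ge0$ and for $\xi\in\Sigma$, set
$$\begin{aligned}G(a,L,\xi)&=(1-t)k_1\big[a^2+2taL\xi_1+t^2L^2\big]+tk_2\big[a^2+2(1-t)aL\xi_2+(1-t)^2L^2\big]-t(1-t)L^2\\&=\big((1-t)k_1+tk_2\big)a^2+t(1-t)\big(2aL(k_1\xi_1+k_2\xi_2)-\delta L^2\big).\end{aligned}$$
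The maximum of $k_1\xi_1+k_2\xi_2$ on $\Sigma$ is $c$. Hence, if $\delta>0$,
$$\max_{\xi\in\Sigma}G(a,L,\xi)=\Phi_t(k_1,k_2)a^2-t(1-t)\delta\,(L-ca/\delta)^2,\tag{3.1}$$
and the maximum is attained at a vertex.

**Lemma 3.3.** *The function $\Phi_t:(-\infty,\infty]^2\to(-\infty,\infty]$ is continuous and nondecreasing in each variable, and $\Phi_t(k_1,k_2)=\Phi_{1-t}(k_2,k_1)\ge\min\{k_1,k_2\}$. If $k_1,k_2<1$ and $\min\{k_1,k_2\}\le0$, then*
$$\frac1{1-\Phi_t(k_1,k_2)}=\frac{1-t}{1-k_1}+\frac t{1-k_2},\quad\text{so that}\quad\Phi_t(k_1,k_2)\le\max\{k_1,k_2\}.\tag{3.2}$$
*If $k,\ell\ge0$ and $t\ell+(1-t)k<1$, then*
$$\Phi_t(\ell,k)-\ell=t\,\frac{q_k(\ell)-4tk\ell}{1-t\ell-(1-t)k},\qquad\text{where }q_k(\ell)=\ell^2-(1-3k)\ell+k.\tag{3.3}$$

*Proof.* If $k_1,k_2$ are real and $\delta\le0$, then $c\ge\max\{k_1,k_2\}\ge1$. This gives continuity at the points where $\delta=0$, and continuity elsewhere is clear. Together with (3.1), it also gives $\Phi_t(k_1,k_2)=\sup_{L,\xi}G(1,L,\xi)$ for all real $k_1,k_2$. The square brackets in $G$ are nonnegative, so $\Phi_t$ is nondecreasing. The remaining assertions follow by rearranging the definition and (1.3). □

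**Lemma 3.4.** *Let $X$ be a CAT(0) space, let $z_i\in K_{k_i}(x,y)$ for $i=1,2$, and suppose that $\delta>0$. Put $m=(1-t)z_1\oplus tz_2$, $a=d(x,m)$ and $L=d(z_1,z_2)$. Then*
$$d^2(m,y)-d^2(x,y)\le\Phi_t(k_1,k_2)a^2-t(1-t)\delta\,(L-ca/\delta)^2.\tag{3.4}$$

*Proof.* By the triangle inequality there are $\xi_1,\xi_2\in[-1,1]$ such that
$$d^2(x,z_1)=a^2+2taL\xi_1+t^2L^2,\qquad d^2(x,z_2)=a^2+2(1-t)aL\xi_2+(1-t)^2L^2.$$
If $aL=0$, we take $\xi_1=\xi_2=0$. Inequality (2.1) at the point $x$ reads $0\le2t(1-t)aL(\xi_1+\xi_2)$, so $\xi\in\Sigma$. Inequality (2.1) at the point $y$ gives
$$d^2(m,y)-d^2(x,y)\le(1-t)k_1d^2(x,z_1)+tk_2d^2(x,z_2)-t(1-t)L^2=G(a,L,\xi).$$
Now apply (3.1). □

The next lemma turns configurations of points into mappings.

**Lemma 3.5.** *Let $X$ be a CAT(0) space, $y\in X$ and $k<1$. Choose $s\in(0,1]$ with $1-2/s\le k$, and put $Qx=(1-s)x\oplus sy$. Let $S:X\to X$ and $\phi:X\to[0,1]$ satisfy $Sx\in K_k^\circ(x,y)$ whenever $\phi(x)>0$. Then*
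$$Tx=(1-\phi(x))Qx\oplus\phi(x)Sx$$
*is $k$-demimetric and $F(T)=\{y\}$. In particular, if $z\in K^\circ_k(x_0,y)$, there is a Lipschitz $k$-demimetric mapping $T$ with $F(T)=\{y\}$ and $Tx_0=z$.*

*Proof.* We have $Qx\in K_{1-2/s}(x,y)$ and $1-2/s<0$. Hence $Tx\in K_k(x,y)$ by (3.2) and (3.4). Since $K_k^\circ(y,y)$ is empty, $\phi(y)=0$ and $Ty=y$.

Suppose that $Tx=x$ and $\phi(x)>0$. Then $Sx=x$. Indeed, this is clear if $\phi(x)=1$, and otherwise (3.4) with $a=0$ forces $L=0$. But $x\notin K^\circ_k(x,y)$, a contradiction. So every fixed point satisfies $\phi(x)=0$ and $Qx=x$, and therefore equals $y$.

For the last assertion take $S\equiv z$ and $\phi(x)=(1-d(x,x_0)/\varepsilon)^+$ with $\varepsilon$ small. If $x$ lies in the support of $\phi$, then $d(Qx,z)$ is bounded and
$$d(Tx,Tx')\le d(x,x')+|\phi(x)-\phi(x')|\,d(Qx,z).$$
Off this support, $T=Q$ is nonexpansive. Thus $T$ is Lipschitz. □

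To make all the applications of Lemma 3.4 sharp at once, distances from $x$ should behave as in a tree, while every triangle with vertex $y$ should be flat. We first construct the tree and then pass to a cone over it. For a tuple $p=(p_1,\dots,p_N)$ in a metric tree $Y$, put $V_W(p)=0$ if $W$ is a variable, and otherwise
$$V_W(p)=(1-t)V_{W'}(p)+tV_{W''}(p)+t(1-t)d_Y^2(W'(p),W''(p)).$$

**Lemma 3.6.** *Suppose that $\kappa_W=\kappa_W(k_1,\dots,k_N)<\infty$, and let $o,m$ be points of a finite metric tree. The tree can be enlarged to a finite tree $Y$ containing points $p_1,\dots,p_N$ with*
$$W(p)=m,\qquad\sum_i\gamma_ik_i\,d_Y^2(o,p_i)-V_W(p)=\kappa_W\,d_Y^2(o,m).$$

*Proof.* If $W$ is a variable, take $p_1=m$. Otherwise let $W=(1-t)W'\oplus tW''$, and form $c$, $\delta$ and $G$ with the constants $\kappa_{W'},\kappa_{W''}$. Put $a=d_Y(o,m)$, $L=ca/\delta$, $L_1=tL$ and $L_2=(1-t)L$. By (3.1), there is a vertex $\xi$ of $\Sigma$ with $G(a,L,\xi)=\kappa_Wa^2$.

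If $\xi_i=1$, attach a new segment of length $L_i$ at $m$ and let $m_i$ be its free end. If $\xi_i=-1$, let $m_i$ be the point reached by travelling the distance $L_i$ from $m$ towards $o$, continuing along a new segment attached at $o$ if $L_i>a$. At most one $\xi_i$ equals $-1$, so
$$d_Y(m_1,m_2)=L,\qquad m=(1-t)m_1\oplus tm_2,\qquad d_Y^2(o,m_i)=(a+\xi_iL_i)^2.$$
Apply the induction hypothesis to $W'$ and $m_1$, and then to $W''$ and $m_2$. Attaching segments does not change existing distances. Hence $W(p)=m$, and the expression in the statement equals
$$(1-t)\kappa_{W'}d_Y^2(o,m_1)+t\kappa_{W''}d_Y^2(o,m_2)-t(1-t)L^2=G(a,L,\xi)=\kappa_Wa^2.\qquad\square$$

Given $k_1,\dots,k_N<1$, we call a family $T_1,\dots,T_N$ of self-mappings of a CAT(0) space *admissible* if each $T_i$ is $k_i$-demimetric and $\bigcap F(T_i)\ne\emptyset$.

**Theorem 3.7.** *Let $W$ be a scheme in $N$ variables, let $k_1,\dots,k_N<1$ and put $\kappa=\kappa_W(k_1,\dots,k_N)$. For an admissible family, write $T=W(T_1,\dots,T_N)$.*

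*(a) If $\kappa<\infty$, then for every admissible family $F(T)=\bigcap F(T_i)$, and $T$ satisfies (1.1) with the constant $\kappa$. If in addition the space is complete and every $T_i$ is Δ-demiclosed, then so is $T$.*

*(b) For every real $\ell<\kappa$ there are a compact two-dimensional CAT(0) space, points $x,y$ in it, and an admissible family of Lipschitz mappings with $F(T_i)=\{y\}$ for all $i$, such that $Tx\notin K_\ell(x,y)$.*

*(c) If $\kappa_W(k_1-\sigma,\dots,k_N-\sigma)=\infty$ for some $\sigma>0$, there are a space and a family of the kind described in (b) such that $T$ has a fixed point other than $y$.*

*(d) $T$ is demimetric for every admissible family if and only if $\kappa<1$.*

*Proof.* (a) Let $y\in\bigcap F(T_i)$. Since $\kappa<\infty$, we have $\delta>0$ at every step of the recursion. Lemma 3.4 and induction give $Tx\in K_\kappa(x,y)$.

Let $\{x_n\}$ be bounded with $d(x_n,Tx_n)\to0$, and write $T=(1-t)T'\oplus tT''$. Then $d^2(Tx_n,y)-d^2(x_n,y)\to0$, so (3.4) gives $d(T'x_n,T''x_n)\to0$. Since $Tx_n\in[T'x_n,T''x_n]$, both $d(x_n,T'x_n)$ and $d(x_n,T''x_n)$ tend to $0$. By induction, $d(x_n,T_ix_n)\to0$ for every $i$. Applied to constant sequences, this gives $F(T)\subset\bigcap F(T_i)$, and the reverse inclusion is clear. It also gives the assertion on Δ-demiclosedness.

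For (b) and (c) we use the following construction. Let $Y$ be a finite metric tree. For $R>\operatorname{diam}Y$, let $X_R$ be the closed ball of radius $2R$ about the apex $y$ of the Euclidean cone over $(Y,d_Y/R)$. By Lemma 2.4, $X_R$ is a compact CAT(0) space made of finitely many flat sectors. For points $P_R=(r_R,p_R)\in X_R$, write
$$P_R\rightsquigarrow(f,p)\quad\text{if}\quad r_R^2-R^2\to f\in\mathbb R\ \text{ and }\ p_R\to p\quad\text{as }R\to\infty.$$
We claim that if $P_R\rightsquigarrow(f,p)$ and $P'_R\rightsquigarrow(f',p')$, then $d(P_R,P'_R)\to d_Y(p,p')$ and
$$(1-t)P_R\oplus tP_R'\rightsquigarrow\big((1-t)f+tf'-t(1-t)d_Y^2(p,p'),\ (1-t)p\oplus tp'\big).\tag{3.5}$$

Indeed, by (2.2), two points with radii $R+o(1)$ are at a distance which differs by $o(1)$ from the $d_Y$-distance of their base points. This gives the first assertion. The point $(\bar r_R,\bar p_R)=(1-t)P_R\oplus tP_R'$ lies in the flat sector over $[p_R,p_R']$. Therefore (2.1) at the apex is an equality, which gives the stated limit of $\bar r_R^2-R^2$. In particular $\bar r_R=R+o(1)$, and so
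$$d_Y(p_R,\bar p_R)=t\,d(P_R,P_R')+o(1)\to t\,d_Y(p,p').$$
As $\bar p_R\in[p_R,p'_R]$, this proves (3.5).

Now fix $o,p_1,\dots,p_N\in Y$ and $\eta>0$, and put
$$E=\sum_i\gamma_ik_id_Y^2(o,p_i)-V_W(p),\qquad Z_i=\Big(\sqrt{R^2+k_id_Y^2(o,p_i)-\eta},\ p_i\Big).$$
By (3.5) and induction,
$$W(Z)\rightsquigarrow(E-\eta,\ W(p)).\tag{3.6}$$
If $x_R\rightsquigarrow(0,o)$, then
$$d^2(Z_i,y)-d^2(x_R,y)-k_id^2(x_R,Z_i)\to-\eta<0.$$
For large $R$, Lemma 3.5 therefore provides Lipschitz $k_i$-demimetric self-mappings $T_i$ of $X_R$ with $F(T_i)=\{y\}$ and $T_ix_R=Z_i$. For these mappings, $Tx_R=W(Z)$.

(b) The function $\sigma\mapsto\kappa_W(k_1-\sigma,\dots,k_N-\sigma)$ is continuous and exceeds $\ell$ at $\sigma=0$. By (3.2), it is nonpositive for large $\sigma$. So at some $\sigma\ge0$ it takes a finite value greater than $\ell$. Apply Lemma 3.6 with the constants $k_i-\sigma$ and with $d_Y(o,m)=1$. Then $E>\ell$. Take $0<\eta<E-\ell$ and $x_R=(R,o)$. By (3.6),
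$$d^2(Tx_R,y)-d^2(x_R,y)-\ell\,d^2(x_R,Tx_R)\to E-\eta-\ell>0.$$

(c) Write $W=(1-t)W'\oplus tW''$, and let $g(\sigma)$ be the value of $t\kappa_{W'}+(1-t)\kappa_{W''}$ at the constants $k_i-\sigma$. The function $g$ is continuous with values in $(-\infty,\infty]$. It is at least $1$ at some $\sigma>0$ and is nonpositive for large $\sigma$. Choose $\sigma>0$ with $g(\sigma)=1$.

Start from a segment $[m_1,m_2]$ of length $1$ and put $o=(1-t)m_1\oplus tm_2$. Apply Lemma 3.6, with the constants $k_i-\sigma$, to $W'$ and $m_1$ and then to $W''$ and $m_2$. We obtain $W(p)=o$ and
$$\sum_i\gamma_i(k_i-\sigma)d_Y^2(o,p_i)-V_W(p)=t(1-t)(g(\sigma)-1)=0.$$
Since $W'(p)=m_1\ne o$, some $p_i$ differs from $o$, and hence $E>0$. Take $\eta=E$. Then $W(Z)\rightsquigarrow(0,o)$ by (3.6), so we may choose $x_R=W(Z)$. For large $R$ this gives $Tx_R=x_R\ne y$.

(d) Sufficiency follows from (a). Let $\kappa\ge1$. For $j\ge1$, take the example from (b) with $\ell=1-1/j$, and glue all these spaces at their points $y$. The result is a CAT(0) space in which each piece is convex [9, II.11]. The mappings fit together into an admissible family. The mapping $T$ fixes $y$ and violates (1.1) for every constant less than $1$. □

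For two mappings, Theorem 3.7(d) and (1.3) give the following result.

**Corollary 3.8.** *Let $k_1,k_2\in[0,1)$. The mapping $(1-t)T_1\oplus tT_2$ is demimetric for every admissible pair if and only if*
$$4t(1-t)k_1k_2<(1-k_1)(1-k_2).$$
*For $t=1/2$ this means $k_1+k_2<1$. If moreover $k_1=k_2=k$, the best constant is $k/(1-k)$.*

Barycenters suffer no further loss as $N$ grows.

**Proposition 3.9.** *Let $T_1,\dots,T_N$ be $k$-demimetric self-mappings of a complete CAT(0) space with a common fixed point, where $0\le k<1$. Let $Bx$ be the barycenter of $T_1x,\dots,T_Nx$ with fixed positive weights $\gamma_i$. Then $F(B)=\bigcap F(T_i)$, and $B$ satisfies (1.1) with the constant $k/(1-k)$.*

*Proof.* Let $y\in\bigcap F(T_i)$, $a=d(x,Bx)$ and $L_i=d(Bx,T_ix)$. By Lemma 2.3,
$$d^2(Bx,y)-d^2(x,y)\le\sum_i\gamma_i\big(k(a+L_i)^2-L_i^2\big)\le\frac k{1-k}a^2.$$
If $a=0$, the first inequality forces $L_i=0$ for every $i$. □

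For nested schemes the losses accumulate, but they stay bounded when $k$ is small enough.

**Theorem 3.10.** *Let $0<k<1$.*

*(a) If $k\le1/9$, every nested combination $T$ of $k$-demimetric mappings $T_i$ with a common fixed point is $k^*$-demimetric, and $F(T)=\bigcap F(T_i)$. Here*
$$k^*=\frac{1-3k-\sqrt{(1-k)(1-9k)}}2\le\frac13.$$
*No smaller constant is valid for all $N$, even for the inductive means $A_N$.*

*(b) If $k>1/9$, then for every sufficiently large $N$ there are Lipschitz $k$-demimetric self-mappings $T_1,\dots,T_N$ of a compact CAT(0) space, all with the single fixed point $y$, such that $A_N(T_1,\dots,T_N)$ has a fixed point other than $y$. There are also such mappings for which $A_N(T_1,\dots,T_N)$ is not demimetric.*

*Proof.* The discriminant of $q_k$ is $(1-k)(1-9k)$.

(a) The number $k^*$ is the smaller root of $q_k$. For $0\le\ell\le k$ we have $q_k(\ell)=\ell^2+3k\ell+(k-\ell)>0$, while $q_k(1/3)=2k-2/9\le0$. Hence $k<k^*\le1/3$. By (3.3), $\Phi_t(k^*,k)\le k^*$ for all $t$. Monotonicity and induction give $\kappa_W(k)\le k^*$ for every nested $W$, and Theorem 3.7(a) applies.

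Put $\kappa_n=\kappa_{A_n}(k)=\Phi_{1/n}(\kappa_{n-1},k)$, and suppose that $\kappa_n\le\ell<k^*$ for all $n$. Then $q_k(\kappa_{n-1})\ge q_k(\ell)>0$. So (3.3) gives $\kappa_n-\kappa_{n-1}\ge q_k(\ell)/(2n)$ for large $n$, which contradicts boundedness. Thus $\sup\kappa_n=k^*$, and Theorem 3.7(b) shows that $k^*$ is optimal.

(b) Fix $k'\in(1/9,k)$ and now put $\kappa_n=\kappa_{A_n}(k')>0$. There is $\varepsilon\in(0,1)$ such that $q_{k'}(\ell)\ge2\varepsilon(1+\ell^2)$ for all real $\ell$. Suppose that every $\kappa_n$ is finite. Then the denominator in (3.3) lies in $(0,1]$ at every step, and in particular $\kappa_{n-1}<n$. Since $4k'\ell\le2(1+\ell^2)$, for $n\ge2/\varepsilon$ we obtain $\kappa_n\ge\kappa_{n-1}+\varepsilon\kappa_{n-1}^2/n$. Consequently
$$\frac1{\kappa_{n-1}}-\frac1{\kappa_n}\ge\frac{\varepsilon/n}{1+\varepsilon\kappa_{n-1}/n}\ge\frac\varepsilon{2n}.$$
Summation contradicts $1/\kappa_n>0$. Hence $\kappa_N=\infty$ for some $N$, and then for all larger $N$. Apply Theorem 3.7(c) for the first assertion and Theorem 3.7(b) with $\ell=1$ for the second. □

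For arbitrary brackets, the threshold is governed by the classical *Horton–Strahler number*. This number is $1$ for a variable. If $W'$ and $W''$ have the numbers $s'$ and $s''$, then $(1-t)W'\oplus tW''$ has the number $\max\{s',s''\}$ when $s'\ne s''$, and $s'+1$ when $s'=s''$. Its largest value on schemes in $N$ variables is $1+\lfloor\log_2N\rfloor$.

**Corollary 3.11.** *Let $W$ have Horton–Strahler number $s\ge2$. If $k\le2/(9s)$, then $\kappa_W(k)\le1/3$. If $k>1/s$, the coefficients of $W$ can be changed, keeping its brackets, so that $\kappa_W(k)>1$.*

*Consequently, for $N\ge2$, the supremum of those $k$ for which every combination of $N$ $k$-demimetric mappings with a common fixed point is demimetric lies in $[2/(9s),\,1/s]$, where $s=1+\lfloor\log_2N\rfloor$.*

*Proof.* Put $\ell_j=\frac2{9(s+1-j)}$ for $1\le j<s$, and $\ell_s=1/3$. Then
$$\frac1{\ell_j}\ge\frac1{\ell_{j+1}}+\frac4{1-\ell_{j+1}}\qquad(1\le j<s),$$
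which is equivalent to $q_{\ell_j}(\ell_{j+1})\le0$. By (3.3), $\Phi_t(\ell_{j+1},\ell_j)\le\ell_{j+1}$ for all $t$. A scheme with number $j+1$ has one branch with number at most $j$ and another with number at most $j+1$. So, by induction on the number of variables, for $k\le\ell_1$ every subscheme with number $j$ has constant at most $\ell_j$.

For the second assertion we may assume, by monotonicity, that $1/s<k<1/(s-1)$. Put $m_j=k/(1-(j-1)k)$ for $j\le s$. Then $m_j<1$ for $j<s$, and $m_s>1$. We have $\Phi_{1/2}(m_j,m_j)=m_{j+1}$ for $j<s$, and $\Phi_t(m_j,m_i)\to m_j$ as $t\to0$ for $i<j$. By continuity and induction, the constant of a subscheme with number $j$ can be made arbitrarily close to $m_j$.

The last assertion follows from Theorem 3.7(d). □

We now return to the proximal point algorithm. The iteration below is modelled on that of [2], but the mappings are not relaxed individually. Once the constant of $U$ is known, the convergence argument is the standard one of [12].

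**Theorem 3.12.** *Let $X$ be a complete CAT(0) space and let $h_1,\dots,h_M$ be proper convex lower semicontinuous functions on $X$. Let $T_i:X\to X$, $i=1,\dots,N$, be $k_i$-demimetric and Δ-demiclosed, and suppose that $\Gamma=\bigcap_j\operatorname{argmin}h_j\cap\bigcap_iF(T_i)\neq\emptyset$. Define $U$ in one of the following ways:*

*(A) $U=\lambda I\oplus(1-\lambda)W(T_1,\dots,T_N)$, where $W$ is a scheme, $\lambda\in(0,1)$ and $\lambda>\kappa_W(k_1,\dots,k_N)$;*

*(B) $U$ is the nested combination of $I,T_1,\dots,T_N$, in this order, with weights $\gamma_0,\dots,\gamma_N$, where $k_1\le\dots\le k_N$ and $\sum_{i=1}^N\gamma_i/(1-k_i)<1$.*

*For $x_1,u\in X$, let*
$$\begin{cases}v_n=(1-t_n)x_n\oplus t_nu,\\ y_n=J_{r_nh_1}\circ\dots\circ J_{r_nh_M}v_n,\\ x_{n+1}=Uy_n,\end{cases}\tag{3.7}$$
*where*

*C1: $t_n\in(0,1)$, $t_n\to0$ and $\sum t_n=\infty$,*

*C2: $r_n\ge r>0$.*

*Then $\{x_n\}$ converges strongly to $P_\Gamma u$.*

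*Proof.* The identity is $k_0$-demimetric for every $k_0<1$. In case (A), choose $k_0<0$ with $\frac\lambda{1-k_0}+\frac{1-\lambda}{1-\kappa_W}<1$. By (3.2), the scheme defining $U$ then has a negative constant.

In case (B), choose $k_0\le k_1$ with $\sum_{i=0}^N\gamma_i/(1-k_i)<1$. The means
$$\mu_j=\Big(\sum_{i=0}^j\gamma_i\Big)^{-1}\sum_{i=0}^j\frac{\gamma_i}{1-k_i}$$
are nondecreasing in $j$, so all of them are less than $1$. By (3.2) and induction, the partial combination of $I,T_1,\dots,T_j$ has the constant $1-1/\mu_j<0$.

In both cases, Theorem 3.7(a) shows that $U$ is Δ-demiclosed and $\kappa$-demimetric for some $\kappa<0$, with $F(U)=\bigcap F(T_i)$. The set $\Gamma$ is closed and convex by [2, Proposition 3.4]. Put $p=P_\Gamma u$. Since
$$d(x_{n+1},p)\le d(v_n,p)\le\max\{d(x_n,p),d(u,p)\},$$
the sequence $\{x_n\}$ is bounded. Let $w_n^{M+1}=v_n$ and $w_n^j=J_{r_nh_j}w_n^{j+1}$, so that $w_n^1=y_n$. Set
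$$s_n=d^2(x_n,p),\qquad b_n=d^2(u,p)-(1-t_n)d^2(u,x_n),\qquad e_n=\sum_{j=1}^Md^2(w_n^j,w_n^{j+1})+|\kappa|\,d^2(y_n,Uy_n).$$
By Lemma 2.2 and (2.1),
$$s_{n+1}\le d^2(v_n,p)-e_n\le(1-t_n)s_n+t_nb_n-e_n.$$

Consider a subsequence along which $\liminf(s_{n+1}-s_n)\ge0$. Along it $e_n\to0$, and hence $d(x_n,w_n^j)\to0$ for every $j$. Pass to a further subsequence along which $b_n$ tends to its upper limit and $\{x_n\}$ Δ-converges to a point $w$. Each $\{w_n^j\}$ then Δ-converges to $w$. Moreover $d(y_n,Uy_n)\to0$, and $d(w_n^{j+1},J_{rh_j}w_n^{j+1})\to0$ by Lemma 2.2. Demiclosedness gives $w\in\Gamma$. Therefore $d(u,p)\le d(u,w)\le\liminf d(u,x_n)$, and the limit of $b_n$ is nonpositive. By Lemma 2.6, $s_n\to0$. □

Thus, when the identity is placed innermost and the constants are in increasing order, the Hilbert space condition coming from (1.2) suffices. When it is placed outermost, no amount of relaxation need help.

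**Theorem 3.13.** *For every $k\in(1/2,1)$ there are a proper CAT(0) space $X$, Lipschitz $k$-demimetric mappings $T_\pm:X\to X$ with $F(T_\pm)=\{y\}$, and a point $x_1$ with the following property. For every $\lambda\in(0,1)$ and every $\{t_n\}$ satisfying C1, the sequence (3.7) with $h_j=0$, $u=y$ and*
$$U=\lambda I\oplus(1-\lambda)\big(\tfrac12T_+\oplus\tfrac12T_-\big)$$
*satisfies $d(x_n,y)\to\infty$.*

*Proof.* Choose $\varepsilon\in(0,1)$ such that $\tau=\tan^2\varepsilon$ satisfies $(2+\tau)/(4+\tau)<k$. At $\rho=1+\tau$ and $\omega=2\varepsilon$, the inequality
$$\rho^2-1<k(1+\rho^2-2\rho\cos\omega)\tag{3.8}$$
reads $2\tau+\tau^2<k(4\tau+\tau^2)$, and so it holds. Hence (3.8) holds for some $\rho>1+\tau$ and all $\omega$ in an open interval $\Omega\subset(0,\pi)$ containing $2\varepsilon$.

For $b>0$, give $Y=(\mathbb R/2\pi\mathbb Z)\times[-1,1]$ the metric $\cosh^2(bw)\,d\theta^2+dw^2$. Its universal cover is a convex strip in the plane of curvature $-b^2$, and every noncontractible loop has length at least $2\pi$. By Lemma 2.5, $Y$ is CAT(1). Let $X$ be the Euclidean cone over $Y$, with apex $y$.

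The distance $\omega_b$ from $(\theta,0)$ to $(\theta+\varepsilon,\pm\varepsilon)$ satisfies $\cosh(b\omega_b)=\cosh^2(b\varepsilon)$, so $\omega_b\to2\varepsilon$ as $b\to\infty$. We can therefore fix $b$ and $\eta>0$ such that
$$d_Y((\theta,w),(\theta+\varepsilon,\pm\varepsilon))\in\Omega\quad\text{whenever }|w|<\eta.$$
Put $S_\pm(r,\theta,w)=(\rho r,\theta+\varepsilon,\pm\varepsilon)$. Let $\phi=(1-|w|/\eta)^+$ off the apex, and $\phi(y)=0$. By (3.8) and Lemma 3.5 with $s=1$, the mappings
$$T_\pm(r,\theta,w)=\big((1-|w|/\eta)^+\rho r,\ \theta+\varepsilon,\ \pm\varepsilon\big)$$
are $k$-demimetric, with $F(T_\pm)=\{y\}$. They commute with dilations and are Lipschitz on the compact set $\{r=1\}$, so they are Lipschitz on $X$ by (2.2).

The cone over the circle $\{w=0\}$ is a convex flat plane, which we identify with $\mathbb C$. For $x=re^{i\theta}$ in this plane, the points $T_\pm x$ lie in the flat sector over $\{\theta+\varepsilon\}\times[-\varepsilon,\varepsilon]$. Their midpoint is $\zeta x$, where $\zeta=\rho e^{i\varepsilon}\cos\varepsilon$. Since $\operatorname{Re}\zeta=\rho/(1+\tau)>1$, we have $|\lambda+(1-\lambda)\zeta|>1$. For any $x_1\ne0$ in the plane,
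$$x_{n+1}=(1-t_n)\big(\lambda+(1-\lambda)\zeta\big)x_n,$$
and $|x_n|\to\infty$ because $t_n<1$ and $t_n\to0$. □

For the same mappings and the same weights $\lambda,\frac{1-\lambda}2,\frac{1-\lambda}2$, the brackets in (B) give convergence to $y$ whenever $\lambda>k$. Here Δ-demiclosedness is automatic, since the mappings are continuous and $X$ is proper.

Finally we consider smooth spaces. Curvature rigidity under other convexity assumptions appears in [14, 15]. As in [15], our argument ends by producing totally geodesic hypersurfaces.

**Theorem 3.14.** *For a Hadamard manifold $X$ of dimension at least three, the following are equivalent:*

*(a) $X$ has constant sectional curvature;*

*(b) for every $k<1$, every combination $W(T_1,\dots,T_N)$ of $k$-demimetric self-mappings of $X$ with a common fixed point is $k$-demimetric;*

*(c) $\frac12T_1\oplus\frac12T_2$ is demimetric whenever $T_1,T_2$ are Lipschitz demimetric self-mappings of $X$ with a common fixed point.*

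*Proof.* (a)⇒(b). By induction it suffices to treat two mappings. Their combination has the fixed point set $F(T_1)\cap F(T_2)$ by Theorem 3.7(a). So we need only show that $K_k(x,y)$ is convex. For $k\le0$ this follows from (3.2) and (3.4).

Let $0<k<1$ and let the curvature be $-b^2$, where $b\ge0$. Put $H(r)=br\coth(br)$, with the value $1$ when $br=0$. Then $H\ge1$, $H$ is nondecreasing, and $H(r)/r$ is nonincreasing. Along a unit speed geodesic with endpoints in $K_k(x,y)$, let $p=d(\cdot,y)$, $q=d(\cdot,x)$ and $g=p^2-kq^2$.

If the geodesic leaves $K_k(x,y)$, then $g$ has a positive interior maximum. At that point $p>\sqrt k\,q$ and $p\alpha=kq\beta$, where $\alpha=p'$ and $\beta=q'$ (we put $\beta=0$ if $q=0$). Hence $|\alpha|\le|\beta|\le1$ and $H(p)\ge\sqrt k\,H(q)>kH(q)$. The formula for the Hessian of the squared distance in constant curvature gives
$$\begin{aligned}\tfrac12g''&=\alpha^2+H(p)(1-\alpha^2)-k\big(\beta^2+H(q)(1-\beta^2)\big)\\&\ge(1-k)\beta^2+\big(H(p)-kH(q)\big)(1-\beta^2)>0,\end{aligned}$$
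which is impossible at a maximum.

(b)⇒(c). Apply (b) with the larger of the two constants.

(c)⇒(a). Fix $x\in X$ and a unit tangent vector $v$ at $x$. Put $y_s=\exp_x(sv)$ and $\psi(z)=\langle v,\exp_x^{-1}z\rangle$. By the first variation formula,
$$d^2(x,y_s)+d^2(x,z)-d^2(z,y_s)=2s\,\psi(z)+o(s)\quad\text{as }s\downarrow0.\tag{3.9}$$
Suppose that $\psi(z_1),\psi(z_2)>0$, and let $m$ be the midpoint of $z_1$ and $z_2$. For each small $s>0$, (3.9) shows that $z_1,z_2\in K_k^\circ(x,y_s)$ for some $k<1$. Lemma 3.5 gives Lipschitz demimetric mappings $T_i$ which fix $y_s$ and satisfy $T_ix=z_i$. By (c), $m\in K_1(x,y_s)$. Letting $s\downarrow0$ in (3.9), we get $\psi(m)\ge0$.

By continuity, $\{\psi\ge0\}$ is closed under midpoints, and hence is convex. The same holds with $-v$ in place of $v$. So the hypersurface $\{\psi=0\}=\exp_x(v^\perp)$ is convex, and therefore totally geodesic. Lemma 2.7 completes the proof. □

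**Remark 3.15.** The constant $k/(1-k)$ for midpoints is already optimal in $\mathbb H^2\times\mathbb R$. In Example 3.1, replace the three rays of the tree by rays from a point of $\mathbb H^2$, the first two opposite and the third perpendicular to them. Then multiply all coordinates by a large factor. Of the distances used there, only $d(x,z_1)$ and $d(x,z_2)$ differ from their values in the glued half-planes, and they do so by a bounded amount. The strict inequalities therefore persist, and Lemma 3.5 applies.

## 4 Numerical example

We illustrate Theorems 3.7 and 3.12 in the space of Example 3.1. Let $k=2/3$ and
$$y=(0,0),\quad x^*=(3,13)_3,\quad z_1=(6,14)_1,\quad z_2=(6,14)_2,\quad z_3=(9,11)_3.$$
The ratios $\big(d^2(z_i,y)-d^2(x^*,y)\big)/d^2(x^*,z_i)$ are $54/82$, $54/82$ and $24/40$. Hence each inequality $z_i\in K_k^\circ(x^*,y)$ holds with a margin of at least $2/3$. Moving $x^*$ by at most $0.01$ reduces this margin by less than $0.4$. By Lemma 3.5, the mappings
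$$T_ix=(1-\phi(x))y\oplus\phi(x)z_i,\qquad\phi(x)=\big(1-100\,d(x,x^*)\big)^+,$$
are Lipschitz and $\frac23$-demimetric, with $F(T_i)=\{y\}$. Nevertheless $x^*$ is a fixed point of their inductive mean, because
$$A_3(z_1,z_2,z_3)=\tfrac23(0,14)\oplus\tfrac13(9,11)_3=(3,13)_3.$$

In (3.7) take $h_j=0$, $x_1=u=x^*$ and $t_n=1/(n+1)$. Give the identity the weight $0.7$ and each $T_i$ the weight $0.1$, so that $\sum_{i=1}^3\gamma_i/(1-k)=0.9<1$.

**Case 1:** $U=0.7\,I\oplus0.3\,A_3(T_1,T_2,T_3)$. Here $\kappa_{A_3}(2/3)=\infty$, so condition (A) fails. We have $x_n=x^*$ for all $n$.

**Case 2:** $U=\frac9{10}\big(\frac89(\frac78I\oplus\frac18T_1)\oplus\frac19T_2\big)\oplus\frac1{10}T_3$. Condition (B) holds. We find $x_2=(1.8,13)_3$. For $n\ge2$, the point $v_n$ lies in the third half-plane and its first coordinate is at most $2.2$. Hence $\phi(v_n)=0$ and $x_{n+1}=0.7\,v_n$.

| $n$ | 1 | 2 | 3 | 5 | 10 | 100 | 1000 |
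|---|---|---|---|---|---|---|---|
| Case 1 | 13.342 | 13.342 | 13.342 | 13.342 | 13.342 | 13.342 | 13.342 |
| Case 2 | 13.342 | 13.124 | 9.229 | 5.886 | 3.084 | 0.311 | 0.031 |

Table 1: The error $d(x_n,y)$ for two bracketings with the same mappings and weights.

## References

[1] Takahashi W., The split common fixed point problem and the shrinking projection method in Banach spaces, J. Convex Anal., 2017, 24(3), 1015-1028

[2] Aremu K. O., Izuchukwu C., Ugwunnadi G. C., Mewomo O. T., On the proximal point algorithm and demimetric mappings in CAT(0) spaces, Demonstr. Math., 2018, 51, DOI 10.1515/dema-2018-0022

[3] Berg I. D., Nikolaev I. G., Quasilinearization and curvature of Aleksandrov spaces, Geom. Dedicata, 2008, 133, 195-218

[4] Cegielski A., Strict pseudocontractions and demicontractions, their properties and applications, 2023, arXiv:2307.07337

[5] Bërdëllima A., On a notion of averaged operators in CAT(0) spaces, 2020, arXiv:2010.05726

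[6] Bërdëllima A., Lauster F., Luke D. R., α-Firmly nonexpansive operators on metric spaces, 2021, arXiv:2104.11302

[7] Lauster F., Luke D. R., Convergence of proximal splitting algorithms in CAT(κ) spaces and beyond, 2021, arXiv:2105.05691

[8] Chidume C. E., Bello A. U., Ndambomve P., Strong and Δ-convergence theorems for common fixed points of a finite family of multivalued demicontractive mappings in CAT(0) spaces, Abstr. Appl. Anal., 2014, Article ID 805168

[9] Bridson M. R., Haefliger A., Metric Spaces of Non-Positive Curvature, Springer, Berlin, 1999

[10] Bačák M., Convex Analysis and Optimization in Hadamard Spaces, De Gruyter, Berlin, 2014

[11] Sturm K.-T., Probability measures on metric spaces of nonpositive curvature, Contemp. Math., 2003, 338, 357-390

[12] Saejung S., Yotkaew P., Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal., 2012, 75(2), 742-750

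[13] Cartan É., Leçons sur la géométrie des espaces de Riemann, 2nd ed., Gauthier-Villars, Paris, 1946

[14] Kristály A., Li C., López G., Nicolae A., What do 'convexities' imply on Hadamard manifolds?, 2014, arXiv:1408.0591

[15] Star-kernel convexity and curvature rigidity on Hadamard manifolds, preprint, 2026, arXiv:2612.16285
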